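# Convex Semi-Infinite Programming: Immobility Exponents and Explicit Optimality Conditions of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex Semi-Infinite Programming (SIP) problems with analytic data and an interval as the index set, at a feasible point with finitely many active points. No constraint qualification is imposed, and the active points may be degenerate to any finite order. We refine the immobility orders to rational *immobility exponents*, which form the least solution of a finite system of conditions on Taylor coefficients. These exponents give a diagonal rescaling under which the local sets of nearly feasible, nearly optimal points converge to an explicit convex body. For every $\gamma\ge1$ we obtain an explicit necessary and sufficient condition for a strict minimum of order $\gamma$. At a unique solution we also obtain the leading term of the change in the optimal value when the constraints are relaxed. For polynomial data, once the point and its active points are given, the exponents are computed exactly with polynomially many arithmetic operations and linear programs.

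**Key words:** semi-infinite programming, immobility order, the Slater condition, higher order optimality conditions, Hölder exponent

## 1 Introduction

A Semi-Infinite Programming (SIP) problem has finitely many variables and infinitely many constraints (see the survey [7]). Its local theory usually rests on a constraint qualification and on nondegeneracy of the active points. For convex problems indexed by an interval, Kostyukova, Tchemisova and Yermalinskaya [11] introduced immobile points and immobility orders, and proved an optimality criterion that needs neither hypothesis. Kostyukova and Tchemisova [10] derived explicit first and second order conditions from it. For nonlinear constraints their necessary and sufficient conditions do not meet, and they asked for conditions that exploit the special structure of the problem [10, Section 3.2].

Immobility orders tell which derivatives of the constraint function vanish on the feasible set. They do not tell how large the derivatives can be at nearly feasible or nearly optimal points. This finer information governs the growth of the objective function and the sensitivity of the problem. It is usually estimated by exponents valid for a whole class of problems [13, 16, 17], or characterized through limits that remain to be evaluated [2, 4, 12].

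In the present paper we determine it for each individual problem. We assume that the data are convex and analytic, that the index set is an interval, and that the reference point has finitely many active points. We prove the following.

- The local sets of $\varepsilon$-feasible, $\varepsilon$-optimal points have an explicit limit shape after a rescaling with rational weights (Theorem 2.1).
- For each $\gamma\ge 1$, a strict minimum of order $\gamma$ is characterized by an explicit homogeneous system having only the zero solution (Theorem 3.1).
- For polynomial data, with the active points given, all the exponents are found with polynomially many arithmetic operations and linear programs (Theorem 3.3).

The exponents cannot be found at each active point separately. In Example 3.2 two points with contact orders 3 and 4 reinforce each other and produce the exponent $1/5$.

Section 2 introduces the immobility exponents and proves the main theorem. Section 3 contains the optimality conditions, the sensitivity results, examples and the algorithm. Section 4 compares these results with earlier work, and Section 5 states their limits.

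## 2 Immobility Orders and Immobility Exponents

Consider the problem
$$c(x)\longrightarrow\min,\qquad \text{s.t. } f(x,t)\le 0,\quad t\in T=[t_*,t^*],\tag{2.1}$$
where $x\in\mathbb R^n$ and $t_*<t^*$. Let $X$ be its feasible set, and write $f^{(k)}=\partial^kf/\partial t^k$.

**Assumption 2.1** *The function $c$ is analytic and convex. The function $f$ is analytic near $\mathbb R^n\times T$ and convex in $x$ for each $t\in T$.*

**Assumption 2.2** *A point $x^0\in X$ is given for which $T_a(x^0)=\{t\in T: f(x^0,t)=0\}$ is finite.*

Both assumptions hold throughout, and we translate $x^0$ to the origin. The *immobility order* $q(t)$ of [11] is the largest $q\ge-1$ such that $f^{(k)}(x,t)=0$ for all $x\in X$ and $0\le k\le q$.

### 2.1 Local systems and profiles

**Definition 2.1** A *local system* is a finite family of functions $h_j(x,s)$, called *branches*, that are analytic near $\mathbb R^n\times[0,\delta]$, concave in $x$ for $s\in[0,\delta]$, and satisfy
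$$h_j(0,s)=s^{m_j}b_j(s),\qquad m_j\ge1,\qquad b_j>0\text{ on }[0,\delta].$$
For a fixed $\rho>0$ and for $\varepsilon\ge0$ we put
$$S_\varepsilon=\{x:\ \|x\|\le\rho,\ \ h_j(x,s)+\varepsilon\ge0\ \text{ for all } j \text{ and } s\in[0,\delta]\}.$$

These sets are compact and convex, and they contain $0$. Problem (2.1) gives two local systems at once.

*System A* has a branch $h_j(x,s)=-f(x,t_j+\sigma_js)$ for each active point $t_j$ and each sign $\sigma_j=\pm1$ pointing into $T$. Thus an interior active point gives two branches. For small $\delta$ and then small $\rho$, the set $S_\varepsilon$ is $\{x:\|x\|\le\rho,\ f(x,\cdot)\le\varepsilon\text{ on }T\}$.

*System B* has the additional branch $h_0(x,s)=c(0)-c(x)+s$, with $m_0=1$. It adds the inequality $c(x)\le c(0)+\varepsilon$.

For a general local system, let $h_{jk}(x)$ be the coefficient of $s^k$ in the Taylor series of $h_j(x,\cdot)$ at $s=0$. The set of *nodes* is $\mathcal N=\{(j,k):0\le k<m_j\}$. For a node $\nu$ we have $h_\nu(0)=0$. We put $a_\nu=\nabla h_\nu(0)$ and denote by $h_\nu^{[d]}$ the homogeneous part of degree $d$ of $h_\nu$.

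Every function $p:\mathcal N\to[0,1]$ is extended by $p(j,k)=0$ for $k\ge m_j$. We put
$$\lambda_p(j,0)=1,\qquad \lambda_p(j,k)=\tfrac12\big(p(j,k-1)+p(j,k+1)\big),\quad k\ge1 .$$

**Definition 2.2** A *profile* is a function $u:\mathcal N\to[0,1]$ with $u\le\lambda_u$. A node $\nu$ is a *corner* of $u$ if $u(\nu)<\lambda_u(\nu)$. For $\ell\ge0$ put
$$V_\ell(u)=\{\xi:\ h^{[d]}_\nu(\xi)=0\ \text{ for all }\nu\in\mathcal N\text{ and } d\ge1\text{ with } d\ell<u(\nu)\}.$$
The profile is *admissible* if for each $\ell$ there is $\xi\in V_\ell(u)$ such that
$$a_\nu'\xi>0\quad\text{for all corners }\nu\text{ with }u(\nu)=\ell .\tag{2.2}$$

On each branch a profile is convex and nonincreasing in $k$. Its *vertices* are $k=0$ and those $k\ge1$ for which $u(j,k)<\lambda_u(j,k)$. The last vertex, denoted $k_j$, is the first zero of $u(j,\cdot)$. Every vertex is a corner, except $k=m_j$, and except $k=0$ when $u(j,0)=1$. An *edge* $\Gamma$ is the range $k'\le k\le k''$ between two consecutive vertices of a branch. On it $u$ is affine, with slope $-\beta_\Gamma<0$.

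Given a profile, put
$$W_j(\varepsilon,s)=\sum_{k=0}^{m_j}\varepsilon^{u(j,k)}s^k .$$
Call a bounded curve $z(\varepsilon)$, defined for small $\varepsilon>0$, *$u$-small* if for some $\theta_0>0$
$$\sup_{|\theta|\le\theta_0}|h_\nu(\theta z(\varepsilon))|=O(\varepsilon^{u(\nu)}),\qquad\nu\in\mathcal N .$$
A *Puiseux arc* is a convergent series $\sum_\ell\varepsilon^\ell\xi_\ell$ whose exponents are nonnegative rationals with a common denominator.

**Lemma 2.1** *Let $u$ be a profile.*

*(a) For $x$ in a bounded set and $0<\varepsilon\le1$, the estimates $|h_\nu(x)|\le C\varepsilon^{u(\nu)}$, $\nu\in\mathcal N$, are equivalent, up to a change of $C$, to the estimates $|h_j(x,s)|\le CW_j(\varepsilon,s)$ for all $j$ and $s\in[0,\delta]$.*

*(b) The $u$-small curves form a vector space.*

*(c) The curve $\varepsilon^\ell\xi$ is $u$-small if and only if $\xi\in V_\ell(u)$. Hence $V_\ell(u)$ is a linear subspace.*

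*(d) If a Puiseux arc $\sum\varepsilon^\ell\xi_\ell$ is $u$-small, then $\xi_\ell\in V_\ell(u)$ for every $\ell$.*

**Proof.** (a) We have $h_j(x,s)=\sum_{k<m_j}h_{jk}(x)s^k+O(s^{m_j})$ and $s^{m_j}\le W_j$. So the first estimates imply the second.

Conversely, given $k$, choose $\beta\ge0$ such that $k$ minimizes $i\mapsto u(j,i)+\beta i$. The Taylor polynomial is then $O(\varepsilon^{u(j,k)+\beta k})$ on $[0,\delta\varepsilon^\beta]$. Equivalence of norms on polynomials of bounded degree gives $|h_{jk}(x)|\,\varepsilon^{\beta k}=O(\varepsilon^{u(j,k)+\beta k})$.

(b) Let $z_1,z_2$ be $u$-small and $z=z_1+z_2$. For small $|\theta|$, concavity and (a) give
$$h_j(\theta z,s)\ge\tfrac12h_j(2\theta z_1,s)+\tfrac12h_j(2\theta z_2,s)\ge-CW_j .$$
Therefore $h_j(\theta z,s)\le2h_j(0,s)-h_j(-\theta z,s)\le C'W_j$, and (a) applies. Scalar multiples only require a change of $\theta_0$.

(c) This follows from the Taylor series of the analytic function $\tau\mapsto h_\nu(\tau\xi)$.

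(d) The sum of the terms with $\ell\ge1$ is $O(\varepsilon)$, hence $u$-small, and $V_\ell(u)=\mathbb R^n$ for these $\ell$. So the finite sum $z(\varepsilon)$ of the other terms is $u$-small. So are the curves $z(2^{-i}\varepsilon)$, $i=0,1,\dots$. The Vandermonde matrix of the distinct numbers $2^{-\ell}$ is invertible, so each term of $z$ is a linear combination of these curves. Now apply (b) and (c). ∎

### 2.2 Rescaling by an admissible profile

The spaces $V_\ell=V_\ell(u)$ increase with $\ell$. They satisfy $V_\ell=\bigcap_{\ell'>\ell}V_{\ell'}$ and $V_1=\mathbb R^n$. Hence there are a basis $e_1,\dots,e_n$ and *weights* $0\le w_1\le\dots\le w_n\le1$ such that
$$V_\ell=\operatorname{span}\{e_i:w_i\le\ell\}.$$
Each nonzero weight has the form $u(\nu)/d$. Put
$$D_\varepsilon y=\sum_i\varepsilon^{w_i}y_ie_i,\qquad D_0y=\sum_{w_i=0}y_ie_i .$$

By Lemma 2.1 every curve $D_\varepsilon y$ is $u$-small. It follows that every monomial in the Taylor series of $h_\nu(D_1y)$ has weighted degree at least $u(\nu)$. Otherwise the part of least weighted degree would vanish near $0$ on every line through $0$, and hence identically.

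Write $H_{j0}=h_{j0}+\varepsilon$, and $H_{jk}=h_{jk}$ for $k\ge1$. Expand these functions in the variables of positive weight, with coefficients analytic in the other variables. We see that the limits
$$P_{jk}(y)=\lim_{\varepsilon\to0}\varepsilon^{-u(j,k)}H_{jk}(D_\varepsilon y),\qquad 0\le k\le m_j,\tag{2.3}$$
exist locally uniformly in $y$. Explicitly, $P_{jk}$ is the part of $h_{jk}(D_1y)$ of weighted degree $u(j,k)$, plus $1$ if $k=0$ and $u(j,0)=1$.

For an edge $\Gamma=[k',k'']$ of branch $j$, with $\beta=\beta_\Gamma$, put
$$P_\Gamma(y,s)=\sum_{k=k'}^{k''}P_{jk}(y)s^k=\lim_{\varepsilon\to0}\varepsilon^{-u(j,k')-\beta k'}\big(h_j(D_\varepsilon y,\varepsilon^\beta s)+\varepsilon\big).\tag{2.4}$$
This function is concave in $y$ for $s\ge0$. So the following set is closed and convex:
$$Y(u)=\{y:\ D_0y\in S_0,\ \ P_\Gamma(y,s)\ge0\ \text{ for all edges }\Gamma\text{ and all }s\ge0\}.\tag{2.5}$$

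Since $D_0y\in V_0$, the function $G_j(y,s)=s^{-k_j}h_j(D_0y,s)$ is analytic at $s=0$. It is concave in $y$, and $G_j(y,0)=P_{jk_j}(y)$. Call $y$ *strict* if

- $\|D_0y\|<\rho$, and $G_j(y,\cdot)>0$ on $[0,\delta]$ for every $j$;
- $P_{jk}(y)>0$ at every vertex;
- $P_\Gamma(y,s)>0$ for every edge and every $s>0$.

**Lemma 2.2** *If $u$ is admissible, the strict points form a nonempty open set that is dense in $Y(u)$. If $y$ is strict, then $D_\varepsilon y\in S_\varepsilon$ for small $\varepsilon$. Moreover, $D_\varepsilon^{-1}S_\varepsilon\to Y(u)$ as $\varepsilon\to0$ in the Painlevé–Kuratowski sense.*

**Proof.** *Existence of a strict point.* For each level $\ell$ that contains a corner, take $\xi_\ell$ as in (2.2). For all other levels put $\xi_\ell=0$. Since $a_\nu'e_i=0$ when $w_i<u(\nu)$, we may assume that $\xi_\ell\in\operatorname{span}\{e_i:w_i=\ell\}$. For small $\eta>0$ define $y(\eta)$ by
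$$D_1y(\eta)=\sum_\ell\eta^{\psi(\ell)}\xi_\ell,\qquad\psi(\ell)=1+\sqrt\ell .$$
We have $\psi(\ell_1)+\dots+\psi(\ell_d)\ge\psi(\ell_1+\dots+\ell_d)+d-1$. Hence the nonlinear terms of $P_\nu$ are negligible:
$$P_\nu(y(\eta))=P_\nu(0)+\eta^{\psi(u(\nu))}\big(a_\nu'\xi_{u(\nu)}+O(\eta)\big),\qquad\nu\in\mathcal N .$$
At a corner, $a_\nu'\xi_{u(\nu)}>0$. At any other vertex, $P_{jk}(0)>0$. So there is $\kappa>0$ such that $P_{jk}(y(\eta))\ge\kappa\eta^{\psi(u(j,k))}$ at all vertices when $\eta$ is small.

Let $k=\alpha k'+(1-\alpha)k''$ lie strictly inside an edge. Then $P_{jk}(0)=0$. Since $\psi$ is strictly concave and $u(j,k')\ne u(j,k'')$, there is $\chi>0$ with
$$|P_{jk}(y(\eta))|\,s^k\le C\eta^{\chi}\big(\eta^{\psi(u(j,k'))}s^{k'}\big)^{\alpha}\big(\eta^{\psi(u(j,k''))}s^{k''}\big)^{1-\alpha}.$$
By the inequality of arithmetic and geometric means, the two end terms of $P_\Gamma$ dominate for all $s>0$ when $\eta$ is small.

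If $k_j=m_j$, then $G_j(y(\eta),\cdot)\to b_j>0$ uniformly. If $k_j<m_j$, then $(j,k_j)$ is a corner of level $0$, and
$$G_j(y(\eta),s)=s^{m_j-k_j}b_j(s)+\eta\big(a_{jk_j}'\xi_0+O(s)+O(\eta)\big).$$
This is positive on $[0,\delta]$ for small $\eta$. Thus $y(\eta)$ is strict.

*Openness and density.* The quotient $P_\Gamma/(s^{k'}+s^{k''})$ extends continuously to $s\in[0,\infty]$, so strictness is an open condition. The vertex coefficients are end coefficients of some $P_\Gamma$, or equal $G_j(y,0)$. Hence they are concave, and nonnegative on $Y(u)$. Therefore a proper convex combination of a strict point and a point of $Y(u)$ is strict.

*Feasibility.* Let $y$ be strict, so that $\|D_\varepsilon y\|<\rho$ for small $\varepsilon$. Suppose that $h_j(D_\varepsilon y,s)+\varepsilon<0$ along a sequence of pairs $(\varepsilon,s)$ with $\varepsilon\to0$. Since $G_j(y,\cdot)>0$, we have $s\to0$. Then
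$$h_j(D_\varepsilon y,s)+\varepsilon=\sum_{k=0}^{m_j}P_{jk}(y)\varepsilon^{u(j,k)}s^k+o(W_j).\tag{2.6}$$
The ratio of consecutive terms of $W_j$ equals $s\varepsilon^{-\beta_\Gamma}$ along an edge $\Gamma$, and equals $s$ beyond $k_j$. Pass to a subsequence on which all these ratios converge in $[0,\infty]$.

If one limit $s_*$ lies in $(0,\infty)$, then (2.6) divided by $W_j$ tends to a positive multiple of the corresponding $P_\Gamma(y,s_*)$. Otherwise a single vertex dominates, and the quotient tends to its coefficient $P_{jk}(y)$. Both limits are positive, which is a contradiction.

*Convergence.* By the above, $Y(u)$ lies in the inner limit of the sets $D_\varepsilon^{-1}S_\varepsilon$. Their outer limit lies in $Y(u)$ by (2.4). ∎

### 2.3 The main theorem

We use two known facts. First, if $S\subset\mathbb R^n$ is compact and convex and $x$ is its centroid, then $x+(x-z)/n\in S$ for every $z\in S$ (Minkowski–Radon). Second, a bounded family of nonempty sets, indexed by small $\varepsilon>0$ and definable by a first-order formula in restricted analytic functions, has a selection that is a Puiseux arc [5, 6].

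**Theorem 2.1** *Every local system has a least admissible profile $u^*$. Its values and weights are rational. The set $Y=Y(u^*)$ is compact and convex with nonempty interior, and*
$$D_\varepsilon^{-1}S_\varepsilon\longrightarrow Y\qquad(\varepsilon\to0)$$
*in the Hausdorff metric. Moreover, $u^*$ is the only admissible profile for which $Y(u)$ is bounded.*

We call the numbers $u^*(\nu)$ the *immobility exponents* of the system. They do not depend on $\delta$ or $\rho$.

**Proof.** *Construction of a profile.* Let $z(\varepsilon)\in S_\varepsilon$ be a Puiseux arc. The function $H_{jk}(\theta z(\varepsilon))$ is analytic in $\theta$ and in a root of $\varepsilon$. If it vanishes identically, put $p_z(j,k)=\infty$. Otherwise
$$H_{jk}(\theta z(\varepsilon))=\varepsilon^{p_z(j,k)}\big(\varphi_{jk}(\theta)+o(1)\big)\quad\text{in }C^1[-1,1],\tag{2.7}$$
where $p_z(j,k)\ge0$ is rational and $\varphi_{jk}\not\equiv0$ is analytic. Taking $\theta=0$ shows that $p_z(j,0)\le1$ and $p_z(j,m_j)=0$.

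By the two facts above, there is a Puiseux arc $x(\varepsilon)=\sum\varepsilon^\ell\xi_\ell\in S_\varepsilon$ such that
$$x(\varepsilon)+(x(\varepsilon)-z)/n\in S_\varepsilon\quad\text{for all } z\in S_\varepsilon.\tag{2.8}$$
Let $u(j,\cdot)$ be the convex envelope of $p_x(j,\cdot)$ on $\{0,\dots,m_j\}$. Then $u$ is a rational profile and $x(\varepsilon)$ is $u$-small. By Lemma 2.1(d), $\xi_\ell\in V_\ell(u)$.

*Admissibility.* Let $\nu=(j,k)$ be a corner and $\ell=u(\nu)$, so that $p_x(\nu)=\ell$. Choose $\beta>0$ for which $k$ is the only minimizer of $u(j,i)+\beta i$. The function $\varphi_\nu$ belonging to the arc $x$ satisfies
$$\varphi_\nu(\theta)=\lim_{\varepsilon\to0}\varepsilon^{-\ell-\beta k}\big(h_j(\theta x(\varepsilon),\varepsilon^\beta)+\varepsilon\big).$$
So $\varphi_\nu$ is concave and nonnegative on $[0,1]$. By analyticity it does not vanish identically there. Also $\varphi_\nu(0)=0$, because $h_\nu(0)=0$ and $\ell<1$. Hence
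$$0<\frac{d\varphi_\nu}{d\theta}(0)=\lim_{\varepsilon\to0}\varepsilon^{-\ell}a_\nu'x(\varepsilon)=a_\nu'\xi_\ell .$$
Thus $u$ is admissible.

*Boundedness.* For $z\in S_\varepsilon$, concavity and (2.8) give
$$0\le h_j(z,s)+\varepsilon\le(n+1)\big(h_j(x(\varepsilon),s)+\varepsilon\big)\le CW_j(\varepsilon,s).$$
Since $\varepsilon\le W_j$, Lemma 2.1(a) yields
$$\max_{z\in S_\varepsilon}|H_\nu(z)|=O(\varepsilon^{u(\nu)}),\qquad\nu\in\mathcal N .\tag{2.9}$$
Let $z(\varepsilon)\in S_\varepsilon$ be any Puiseux arc. Applying (2.9) to $\theta z(\varepsilon)$, $0\le\theta\le1$, gives $p_z\ge u$. So $z$ is $u$-small by (2.7), and $D_\varepsilon^{-1}z(\varepsilon)$ is bounded by Lemma 2.1(d).

For each $i$, apply this to an arc that maximizes over $S_\varepsilon$ the absolute value of the coordinate along $e_i$. It follows that the sets $D_\varepsilon^{-1}S_\varepsilon$ are uniformly bounded. Lemma 2.2 now gives the Hausdorff convergence and the stated properties of $Y(u)$.

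*Minimality.* Let $\tilde u$ be admissible, with rescaling $\tilde D_\varepsilon$ and a strict point $y$. At each vertex $\nu\in\mathcal N$ of $\tilde u$, the quantity $H_\nu(\tilde D_\varepsilon y)$ has exact order $\varepsilon^{\tilde u(\nu)}$. Hence $u(\nu)\le\tilde u(\nu)$ by (2.9). The profile $\tilde u$ is affine between its vertices, and $u$ is convex and nonincreasing. So $u\le\tilde u$ everywhere.

Finally, suppose that $Y(\tilde u)$ is bounded. The convex sets $\tilde D_\varepsilon^{-1}S_\varepsilon$ contain $0$ and converge to $Y(\tilde u)$, so they are uniformly bounded for small $\varepsilon$. By (2.3), estimate (2.9) holds with $\tilde u$ in place of $u$. The preceding argument, with the roles exchanged, gives $\tilde u\le u$. ∎

The zeros of $u^*$ recover the immobility orders.

**Corollary 2.1** *For the profile $u^*$ we have $\operatorname{span}S_0=V_0$, and $k_j$ is the least $k$ for which $h_{jk}\not\equiv0$ on $S_0$. In particular, for System A,*
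$$V_0=\operatorname{aff}X,\qquad k_j=q(t_j)+1 .$$

**Proof.** The sets $D_\varepsilon^{-1}S_0$ are uniformly bounded, so $S_0\subset V_0$. The map $D_0$ sends the strict points onto an open subset of $V_0$. This subset lies in $S_0$, and $h_{jk_j}>0$ on it. For $k<k_j$, the function $h_{jk}$ vanishes on $V_0$ by the definition of $V_0$ and analyticity. For System A, convexity gives $\operatorname{aff}X=\operatorname{span}S_0$. ∎

## 3 Explicit Optimality Conditions

### 3.1 Optimality criterion of arbitrary order

We say that $x^0$ is a *strict minimizer of order* $\gamma$ if, for some $\kappa>0$,
$$c(x)\ge c(x^0)+\kappa\|x-x^0\|^\gamma\quad\text{for all }x\in X\text{ near }x^0 .\tag{3.1}$$
This property concerns exactly feasible points, so we first remove the immobile part of the constraints.

Put $L=\operatorname{aff}X$ and $q_j=q(t_j)$. Both are supplied by Corollary 2.1. For $x\in L$, the branches of System A give analytic functions
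$$g_j(x,s)=s^{-q_j-1}h_j(x,s),$$
which are concave in $x$. Those with $m_j=q_j+1$ are positive for all $x$ near $0$ and can be discarded. *System C* is the local system on the space $L$ formed by the remaining $g_j$ and by $h_0$. Let $u_C$ denote its immobility exponents.

**Theorem 3.1** [Explicit Optimality Criterion of order $\gamma$] *Let Assumptions 2.1 and 2.2 hold, and let $\gamma\ge1$. The point $x^0$ is a strict minimizer of order $\gamma$ in problem (2.1) if and only if $\xi=0$ is the only vector of $L$ satisfying*
$$\begin{aligned}\nabla^dc(x^0)[\xi,\dots,\xi]&=0,&&1\le d\le\gamma\,u_C(0,0),\\ \nabla_x^df^{(q_j+1+k)}(x^0,t_j)[\xi,\dots,\xi]&=0,&&1\le d\le\gamma\,u_C(j,k),\end{aligned}\tag{3.2}$$
*where $(j,k)$ runs over the nodes of System C with $j\neq0$.*

*If $x^0$ is the unique optimal solution and $X\ne\{x^0\}$, then the least such $\gamma$ exists and equals $1/w_1$, where $w_1$ is the least weight of System C.*

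**Proof.** The case $L=\{0\}$ is trivial, so let $L\neq\{0\}$. For $\ell$ slightly smaller than $1/\gamma$, the inequality $d\ell<u_C(\nu)$ is equivalent to $d\le\gamma u_C(\nu)$. Hence (3.2) has only the zero solution if and only if $w_1\ge1/\gamma$. By Theorem 2.1, this holds if and only if the sets of System C satisfy
$$\max_{x\in S_\varepsilon}\|x\|=O(\varepsilon^{1/\gamma}).\tag{3.3}$$

Suppose that (3.3) holds. A feasible $x$ near $0$ belongs to $S_\varepsilon$ for every $\varepsilon>\max\{0,c(x)-c(0)\}$. This gives (3.1).

Conversely, suppose that (3.1) holds, and take $\rho$ small. A strict point of System A gives $\bar x\in X$ with all $g_j(\bar x,\cdot)>0$ on $[0,\delta]$. By concavity we may shrink $\bar x$ so that $\|\bar x\|\le\rho$. For a sufficiently large constant $K$, all small $\varepsilon$ and all $x\in S_\varepsilon$, the point
$$\tilde x=(1-K\varepsilon)x+K\varepsilon\bar x$$
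is feasible and satisfies $c(\tilde x)\le c(0)+O(\varepsilon)$. So $\|\tilde x\|=O(\varepsilon^{1/\gamma})$. Since $\|x-\tilde x\|=O(\varepsilon)$ and $\gamma\ge1$, we obtain (3.3).

Finally, if $x^0$ is the unique solution, then $S_0=\{0\}$, and $w_1>0$ by Corollary 2.1. ∎

### 3.2 Perturbed problems

Let $v(\varepsilon)=\inf\{c(x):f(x,t)\le\varepsilon,\ t\in T\}$.

**Theorem 3.2** *Let Assumptions 2.1 and 2.2 hold. Let $u^*$, $w_i$, $D_\varepsilon$, $P_{00}$ and $Y$ belong to System B, and put $u_0=u^*(0,0)$.*

*(i) The point $x^0$ is optimal if and only if $u_0>0$. It is the unique optimal solution if and only if $w_1>0$.*

*(ii) Suppose that $x^0$ is the unique solution, and put*
$$Z_\varepsilon=\{x:\ f(x,\cdot)\le\varepsilon\text{ on }T,\ \ c(x)\le c(x^0)+\varepsilon\}.$$
*Then $D_\varepsilon^{-1}(Z_\varepsilon-x^0)\to Y$, the diameter of $Z_\varepsilon$ has exact order $\varepsilon^{w_1}$, and*
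$$v(\varepsilon)=c(x^0)+\varepsilon-\big(\max_YP_{00}+o(1)\big)\,\varepsilon^{u_0},\qquad\max_YP_{00}>0 .$$

*(iii) Suppose that $x^0$ lies in the relative interior of $X$ and that $\operatorname{aff}X\ne\mathbb R^n$. Then the least positive weight of System A is the largest exponent $w$ for which*
$$\operatorname{dist}(x,X)\le C\big(\max_{t\in T}f(x,t)\big)_+^{\,w}$$
*holds near $x^0$ with some constant $C$.*

**Proof.** (i) By Corollary 2.1, $u_0>0$ means that $c$ is constant on $S_0$, and $w_1>0$ means that $S_0=\{0\}$. By convexity these statements are equivalent to optimality and to unique optimality, respectively.

(ii) For small $\varepsilon$ the set $S_\varepsilon$ lies in the open ball of radius $\rho$. Hence $Z_\varepsilon=S_\varepsilon$ by convexity. Moreover, $c(x^0)+\varepsilon-v(\varepsilon)=\max_{S_\varepsilon}H_{00}$. Apply Theorem 2.1 and (2.3). The coefficient $P_{00}$ is positive at strict points.

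(iii) Near $x^0$ the distance to $X$ equals the distance to $V_0=\operatorname{aff}X$. By Theorem 2.1 its maximum on $S_\varepsilon$ has exact order $\varepsilon^w$, where $w$ is the least positive weight. ∎

**Example 3.1.** Consider Example 3.1 of [10]:
$$-4x_1+x_2+3x_3+\tfrac12\|x\|^2\to\min,\qquad -t^2x_1+tx_2+x_3\sin t+x_4^2\le0,\quad t\in[-1,2].$$
At $x^0=(4,1,-1,0)'$ the only active point is $t=0$. Take $u=(1,\frac12,0)$ on both of its branches, and $u(0,0)=\frac12$. The only corner is $(0,0)$, and $\xi=(0,-1,0,0)'$ satisfies (2.2).

The vectors $(1,0,0,0)'$ and $(0,1,-1,0)'$ have weight $\frac14$. The vectors $(0,1,0,0)'$ and $(0,0,0,1)'$ have weight $\frac12$. In this basis
$$Y(u)=\{y:\ y_3^2+16y_4^2\le16,\ \ P_{00}(y)=-2y_3-\tfrac12y_1^2-y_2^2\ge0\}.$$
This set is bounded, so $u=u^*$. Therefore $v(\varepsilon)=-9-8\sqrt\varepsilon+o(\sqrt\varepsilon)$.

**Example 3.2.** Let $T=[0,1]$, $c(x)=-x_1$, $x^0=0\in\mathbb R^2$, and
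$$-f(x,t)=t^3(1-t)^4+x_1t^2(1-t)^3(1-2t)-x_2\,t(1-t)(1-2t).$$
The table lists the coefficients at the nodes and a profile.

| branch | $h_{jk}$, $k<m_j$ | $u(j,k)$, $k\le m_j$ |
|---|---|---|
| objective | $x_1$ | $\frac15,\ 0$ |
| $t=0$ | $0,\ -x_2,\ x_1+3x_2$ | $1,\ \frac35,\ \frac15,\ 0$ |
| $t=1$ | $0,\ x_2,\ -3x_2,\ 2x_2-x_1$ | $1,\ \frac35,\ \frac25,\ \frac15,\ 0$ |

The standard basis has weights $\frac15$ and $\frac35$, and its two vectors satisfy (2.2) at these two levels. The edge polynomials are
$$y_1+s,\qquad 1-y_2s+y_1s^2,\qquad y_1s^2+s^3,\qquad 1+y_2s,\qquad y_2s-y_1s^3+s^4 .$$
They define the bounded set $Y=\{y:\ y_1\ge0,\ 4y_1^3/27\le y_2\le2\sqrt{y_1}\}$. Hence $u=u^*$ and
$$v(\varepsilon)=-(27/2)^{2/5}\varepsilon^{1/5}(1+o(1)).$$
The two active points reinforce each other. The first allows $x_2$ to be of order $(\varepsilon x_1)^{1/2}$, and the second allows $x_1$ to be of order $x_2^{1/3}$.

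### 3.3 Computation of the immobility exponents for polynomial data

Suppose that the branches are polynomials of degree at most $r\ge1$ in $x$, given by the lists of all their coefficients. Concavity is assumed and is not tested. Put
$$N=|\mathcal N|\ge1,\qquad m=\max_jm_j,\qquad\Delta=(r+2)^N .$$

**Lemma 3.1** *The immobility exponents have a common denominator at most $\Delta$.*

**Proof.** Consider all equations satisfied by $u^*$ that have one of the forms
$$u(\nu)=0,\qquad u(j,0)=1,\qquad 2u(j,k)=u(j,k-1)+u(j,k+1),\qquad d\,u(\nu)=u(\mu)\quad(1\le d\le r).$$
Any solution close to $u^*$ is a profile with the same corners, the same coincidences of levels and the same spaces $V_{u(\nu)}(u)$. So it is admissible. Since $u^*$ is least, these equations have no line of solutions, and they determine $u^*$. Their rows are integer vectors of norm at most $r+2$. Cramer's rule and Hadamard's inequality finish the proof. ∎

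For $p\in[0,1]^{\mathcal N}$, let $\hat p$ be its convex envelope on each branch. This is a profile. Put
$$M_\ell(p)=\{\xi:\ h_\nu^{[d]}(\xi)=0\ \text{ whenever } d\ge2,\ d\ell<\hat p(\nu)\},$$
$$K_\ell(p)=\{\xi\in M_\ell(p):\ a_\nu'\xi\ge0\ \text{ whenever }\lambda_p(\nu)>\ell\}.$$
Lemma 2.1(c), applied to the branches $h_j(x,s)-x'\nabla_xh_j(0,s)$, shows that $M_\ell(p)$ is a subspace. So $K_\ell(p)$ is a polyhedral cone. It increases with $\ell$, is right continuous, and changes only at the finitely many levels $\lambda_p(\nu)$ and $\hat p(\nu)/d$, $2\le d\le r$. Define
$$F(p)(\nu)=\min\Big(\{\lambda_p(\nu)\}\cup\{\ell\ge0:\ a_\nu'\xi>0\text{ for some }\xi\in K_\ell(p)\}\Big).$$

**Lemma 3.2** *The map $F$ is order preserving, and $F(u^*)=u^*$. If $F(p)\le p$, then $u^*\le p$.*

**Proof.** Increasing $p$ increases $\lambda_p$ and shrinks the cones, so $F$ preserves order. By the Knaster–Tarski theorem, $F$ has a least fixed point $u$, and $u\le p$ whenever $F(p)\le p$. We show that $u=u^*$.

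Since $u=F(u)\le\lambda_u$, the function $u$ is a profile. For a corner $\nu$ of level $\ell$ there is $\xi\in K_\ell(u)$ with $a_\nu'\xi>0$. If $u(\mu)>\ell$, then $a_\mu'\xi\ge0$ because $\lambda_u(\mu)>\ell$, and $a_\mu'\xi\le0$ because $F(u)(\mu)>\ell$. Hence $\xi\in V_\ell(u)$. Also $a_\mu'\xi\ge0$ at every corner $\mu$ of level $\ell$. Summing these vectors over the corners of level $\ell$ gives (2.2). Thus $u$ is admissible, and $u^*\le u$.

For the converse, go through the corner levels of $u^*$ in increasing order. At each level, add to the vector from (2.2) a large multiple of the vector obtained at the preceding level. This gives $\zeta_\ell\in V_\ell(u^*)$ with $a_\mu'\zeta_\ell>0$ at all corners of level at most $\ell$. A node $\mu$ with $\lambda_{u^*}(\mu)>\ell$ is either such a corner or satisfies $u^*(\mu)>\ell$. Hence $\zeta_\ell\in K_\ell(u^*)$, and $F(u^*)\le u^*$ at the corners. At the other nodes $F(u^*)\le\lambda_{u^*}=u^*$. Therefore $u\le u^*$. ∎

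Put
$$p^\sharp(j,k)=\max_{k\le i<m_j}\frac{m_j-k}{m_j-i}\,p(j,i).$$
This operation is order preserving and idempotent, and it fixes every profile. The next lemma says that an approximate fixed point below $u^*$ must be close to $u^*$.

**Lemma 3.3** *Let $p=p^\sharp$ and $F(p)\le(1+\omega)p$, where $0\le\omega\le1/(8m^2)$. Then*
$$u^*\le\big((1+\omega)p\big)^{1-\alpha},\qquad\alpha=4m^2\omega .$$

**Proof.** Put $\pi=\min\{1,((1+\omega)p)^{1-\alpha}\}$. We claim that
$$\lambda_\pi\le\lambda_p^{1-\alpha},\qquad\hat\pi/d\le(\hat p/d)^{1-\alpha}\quad(d\ge2).\tag{3.4}$$

The first inequality is clear for $k=0$ and where $\lambda_p=0$. Otherwise write $p(j,k\mp1)=\lambda_p(j,k)(1\pm z)$. The identity $p=p^\sharp$ gives $1/m\le z\le1$. By the binomial series,
$$\tfrac12\big((1+z)^{1-\alpha}+(1-z)^{1-\alpha}\big)\le1-\tfrac12\alpha(1-\alpha)z^2\le1-\omega .$$
The first inequality follows, because $(1+\omega)^{1-\alpha}(1-\omega)\le1$.

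For the second, Jensen's inequality gives $\hat\pi\le((1+\omega)\hat p)^{1-\alpha}$, and $1+\omega\le2^\alpha\le d^\alpha$.

By (3.4), $K_\ell(p)\subset K_{\ell^{1-\alpha}}(\pi)$. Consequently $F(\pi)\le F(p)^{1-\alpha}\le\pi$, and Lemma 3.2 gives $u^*\le\pi$. ∎

**Algorithm.**

1. Find the support $I$ of the iterate $F^N(0)$. Put $p=(\Delta^{-1}\mathbf 1_I)^\sharp$.
2. Replace $p$ by $(\max\{p,F(p)\})^\sharp$. Do this $\lceil16Nm^2\ln\Delta\cdot\ln(4N\Delta^2\ln\Delta)\rceil$ times.
3. Round each $p(\nu)$ to the nearest fraction with denominator at most $\Delta$, using continued fractions.

**Theorem 3.3** *For a polynomial local system, the algorithm returns $u^*$ after $O(m^2N^3\log^2(r+2))$ evaluations of $F$. The exponents, the weights and a basis $e_1,\dots,e_n$ are obtained with polynomially many arithmetic operations and linear programs of polynomial dimensions.*

*Hence, if $c$ and $f$ are polynomials and $x^0$ and $T_a(x^0)$ are given, all exponents in Theorems 3.1 and 3.2 are computed at this cost. If in addition $f$ is affine in $x$, $\deg c\le2$, and the data, $x^0$ and the active points are rational, the computation takes polynomial time in the bit model.*

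**Proof.** *Step 1.* The support of $F(p)$ depends only on the support of $p$. So the supports of the increasing sequence $F^i(0)\le u^*$ stabilize within $N$ steps. Then $F(\mathbf 1_I)\le\mathbf 1_I$, and Lemma 3.2 shows that $I$ is the support of $u^*$. By Lemmas 3.1 and 3.2, every iterate satisfies $\Delta^{-1}\mathbf 1_I\le p\le u^*$.

*Steps 2 and 3.* Let $E$ and $\Psi$ be the maximum and the sum of $\ln(u^*/p)$ over $I$. Let $\omega\ge0$ be the least number with $F(p)\le(1+\omega)p$. It exists because $F(p)\le u^*$ vanishes outside $I$.

We always have $E\le\ln\Delta$. If $\omega\le1/(8m^2)$, Lemma 3.3 gives $E\le\omega+4m^2\omega\ln\Delta$. So in every case
$$\min\{\omega,1\}\ge\frac{E}{8m^2\ln\Delta}.$$
One iteration therefore decreases $\Psi$ by at least
$$\ln(1+\omega)\ge\frac{\Psi}{16Nm^2\ln\Delta}.$$
Initially $\Psi\le N\ln\Delta$. At the end, $0\le u^*-p\le\Psi\le1/(4\Delta^2)$. By Lemma 3.1, the rounding gives $u^*$.

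*Evaluation of $F$.* Once the spaces $M_\ell(p)$ are known, we need one linear program for each node and each of $O(Nr)$ levels.

To find $M_\ell(p)$, start with $V=\mathbb R^n$. Suppose that some defining equation, on a branch $j$, does not hold identically on $V$. The polynomial
$$R(x,s)=h_j(0,s)+x'\nabla_xh_j(0,s)-h_j(x,s),\qquad x\in V,$$
is nonnegative and convex in $x$. Form its Newton polygon from the pairs $(k,d)$ of degrees in $s$ and $x$. The region $d\ell\ge\hat p(j,k)$, with $\hat p$ interpolated linearly, is convex and stable under adding $\mathbb R^2_+$. Hence some vertex $(k,d)$ of the polygon lies outside it.

The form $-h_{jk}^{[d]}|_V$ at this vertex is a limit of rescalings of $R$. So it is convex and nonnegative, and it is nonzero. A convex function that vanishes on a line is constant in the direction of that line. Together with Euler's identity, this shows that the zero set of the form is
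$$\{\xi\in V:\ \partial_\xi h_{jk}^{[d]}\equiv0\text{ on }V\}.$$
This proper subspace of $V$ contains $M_\ell(p)$ and is found by linear algebra. Replace $V$ by it. After at most $n$ replacements, $V=M_\ell(p)$. The same procedure gives
$$V_\ell(u^*)=\{\xi\in M_\ell(u^*):\ a_\nu'\xi=0\text{ whenever }u^*(\nu)>\ell\}.$$

*Problem (2.1).* Systems A and B are available directly, with $N\le2\deg_tf+1$. System C is obtained from System A by Corollary 2.1.

Each iteration multiplies a common denominator of $p$ by at most $2(m!)^2r!$, so the iterates have polynomial length. Under the last hypotheses of the theorem, $L$ is given by linear equations in the $a_\nu$. Each $M_\ell(p)$ is then the ambient space or its intersection with $\ker\nabla^2c$. So all the linear programs have polynomial bit size. ∎

## 4 Comparison with other optimality conditions for SIP problems

The conditions of [10, Theorem 3.4] are only sufficient. The necessary conditions of [10, Theorem 3.3] cannot exclude a feasible point with a finite active set when the Slater condition fails. Indeed, such a point has a nonzero nonnegative multiplier in which the objective has coefficient zero. By convexity the corresponding Hessian is positive semidefinite, so it satisfies both requirements of that theorem. Theorem 3.1 is necessary and sufficient at every order, for analytic data.

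The information at level zero is not the new part of our results. An algorithm for the immobility orders is given in [11], and criteria for optimality alone, comparable with Theorem 3.2(i), appear in [9, 11]. What is added is the positive exponents, the limit body and their exact computation.

Second order conditions with a curvature term were developed by Kawasaki [8]. They have no gap under Robinson's qualification and second order regularity [3]. More general conditions [2, 4] use second subderivatives or curvature functionals, defined as limits over all approaching sequences. These results also cover nonconvex problems, which we do not treat. For convex analytic problems on an interval, (3.2) needs no regularity hypothesis and is not restricted to order two.

Hölder exponents in terms of degrees and dimensions are known for polynomial semi-infinite systems [13] and for finite convex polynomial systems [17]. Facial reduction gives exponents for linear matrix inequalities [16] and for other cones [14]. Subdifferential criteria for a prescribed Hölder exponent in convex SIP are studied in [12]. Theorems 3.1–3.3 give the best exponent of each individual problem in the situations they cover, with no genericity assumption.

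Several ideas in the proofs have predecessors. Schulz [15] showed that a smooth convex function of finite type has a weighted homogeneous principal part in suitable linear coordinates. Lemma 2.1(b), (c) extends his subspace argument, and Theorem 2.1 is an analogue of his theorem for a maximum over an interval. Allamigeon, Gaubert and Skomra [1] described orders of magnitude in generic nonarchimedean semidefinite programs by order preserving maps and stochastic games. Our map $F$ is of that kind. Newton polygons, and value iteration followed by rational rounding, are classical tools.

The feature particular to an interval is that consecutive positive exponents on a branch differ by a definite factor. This makes a genericity assumption unnecessary in Lemma 2.2, and it gives the polynomial rate of convergence through Lemma 3.3.

## 5 Conclusion

For convex analytic SIP problems on an interval, at a point with finitely many active points, the immobility orders mark where a finer invariant, the immobility exponents, becomes zero. The exponents determine the exact order of a strict minimum, the asymptotic shape of the approximate solution sets and, at a unique solution, the leading term of the change in the optimal value under relaxation. For polynomial data they are found by linear algebra and linear programming.

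Three cases are not covered: points at which the whole interval is active, the exact error bound exponent at relative boundary points of $X$, and index sets of higher dimension.
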